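\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\begin{document}
\title{Iteration Bounds for Dynamic Non-Diagonal Regularization in Path-Following Methods for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\\
In this paper, we study the iteration cost of the dynamic non-diagonal regularization of Pougkakiotis and Gondzio. Their rule sparsifies the normal equations by cancelling the off-diagonal entries due to columns whose weights lie below a threshold $\gamma\mu$. We consider linear programs with $n$ variables and a bounded, strictly feasible dual region of diameter $D$. We start on the central path, put no floor under the threshold, and write $\Gamma=\gamma D^2$. We construct a problem with two equations and four variables on which the rule needs $\Omega(\sqrt\Gamma)$ iterations, exponentially many in the input length, to halve the dual objective error. This holds for all centring parameters in $[0,2]$ and all step-lengths in $[0,1]$ that respect a fixed wide neighbourhood and a fixed fraction to the boundary. Uniform regularization can do the same in $O(\ln\Gamma)$ iterations. In fixed dimension, the lower bound is sharp up to a logarithm. We then show that cancelling the diagonal entries too, against a shift of $2\gamma\mu$, keeps the sparsity and permits $O(\sqrt n+\Gamma^{1/3})$ iterations, up to a logarithm. For runs of the above kind with equal primal and dual step-lengths, none of the three rules admits an exponent below $1/3$.

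\section{Introduction}

Interior Point Methods (IPMs) for linear programming spend most of their time factorizing the normal matrix $A\Theta A^T$. Adding a regularization matrix to it stabilizes the factorization, and can be interpreted as a proximal term centred at the current iterate \cite{AG,FO}.

Pougkakiotis and Gondzio \cite{PG} observed that regularization can also make the matrix sparser. They collect the columns whose weights $\Theta_{jj}$ lie below a threshold proportional to the barrier parameter $\mu$, and let a non-diagonal regularization cancel the off-diagonal entries that these columns produce. They bound the resulting perturbation of a single Newton system, and their iteration counts in experiments are about the same as with uniform regularization. They give no complexity bound, and they suggest that a less conservative tuning could trade robustness for efficiency. This raises two questions. Is the cancellation free, in terms of iterations? And how far can the threshold be raised?

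The later analyses known to us do not answer these questions. A polynomial bound for uniform regularization proportional to $\mu$ is proved in \cite{IPPMM}, under assumptions on the size of the data and of a solution. Finite termination for sufficiently small uniform regularization is proved in \cite{CV}. Columns of small weight are dropped from a preconditioner in \cite{BGMPP}. Closest to our upper bounds is \cite{CGZ}, where such columns are dropped from the normal matrix itself. There, the result is treated as an inexact Newton direction, and a polynomial bound is obtained for one proximal sub-problem. The lower bounds of \cite{ABGJ,AGV} concern non-regularized methods. They are exponential in the dimension, but not in the input length.

We show that the cancellation is not free. Let the threshold be $\gamma\mu$, let $A$ be $m\times n$, let the dual feasible region have diameter $D<\infty$, and put $\Gamma=\gamma D^2$. We compare the rule (ND) of \cite{PG}, the uniform rule (U), and a \emph{full cancellation} rule (FC), which gives the same sparsity pattern as (ND). With $\ell=\ln((n+\Gamma)/\varepsilon)$ for relative accuracy $\varepsilon$, our iteration bounds are as follows.

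\begin{center}\small
\begin{tabular}{|l|c|c|}
\hline
 & (ND) & (U) and (FC)\\ \hline
Halving the error on a $2\times4$ problem & $\Omega(\sqrt\Gamma)$ & $O(\ln\Gamma)$\\
Upper bound & $O((n+m^{1/4}\sqrt\Gamma)\,\ell)$ & $O((\sqrt n+\Gamma^{1/3})\,\ell)$\\
Worst-case lower bound & $\Omega(\sqrt\Gamma)$ & $\Omega((\Gamma/\ln\Gamma)^{1/3})$\\ \hline
\end{tabular}
\end{center}

All results assume exact arithmetic, a starting point on the central path, and a threshold without a floor. The lower bounds hold for every \emph{admissible} run (Section \ref{sec:newton}), which essentially means that the iterates stay in a fixed wide neighbourhood. The examples and the constants in their bounds depend on its width. The lower bound for (U) and (FC) also assumes equal primal and dual step-lengths. The upper bounds are attained by admissible runs that use our own step-length and centring rules, rather than the heuristics of \cite{PG}.

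The main result is the lower bound for (ND). Its cause is the diagonal that the cancellation leaves behind. This diagonal changes the shape of the proximal metric whenever a column crosses the threshold. The change is only by a constant factor, but it can force the iterates to zigzag.

Section \ref{sec:frame} fixes the setting. Section \ref{sec:lower} presents the $2\times4$ example, and Section \ref{sec:upper} the upper bounds. Section \ref{sec:cube} shows that the exponent $1/3$ is optimal, and Section \ref{sec:concl} concludes.

\section{The Regularized Framework}\label{sec:frame}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|M\|_\infty$ for the largest absolute row sum, and $e$ for the vector of ones. The diagonal and off-diagonal parts of $M$ are $\diag(M)$ and $\off(M)$. The diagonal matrices formed from $x$ and $z$ are $X$ and $Z$. Iteration indices are usually omitted, and a prime marks the next iterate.

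\subsection{Problem Formulation}

For $A\in\mathbb R^{m\times n}$, consider the pair
\[
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}.
\]
Throughout, $\mathcal Y=\{y:A^Ty\le c\}$ is bounded, has diameter $D$, and contains a point with $A^Ty<c$. Hence $A$ has full row rank and the central path exists. All iterates satisfy $x>0$ and $z=c-A^Ty>0$. With $y^*$ a dual solution, we put
\[
\mu=x^Tz/n,\qquad \Theta=XZ^{-1},\qquad r=b-Ax,\qquad \err(y)=b^T(y^*-y).
\]
The starting point is central, that is, $r_0=0$ and $X_0z_0=\mu_0e$. For $0<\varepsilon\le1/2$, an \emph{$\varepsilon$-solution} is an iterate with $x^Tz+D\|r\|\le\varepsilon\mu_0$. It satisfies $\err(y)\le\varepsilon\mu_0$, because $\err(y)=x^T(z-z^*)+r^T(y^*-y)$.

\subsection{The Newton System}\label{sec:newton}

Given a centring parameter $\sigma$ and a dual regularization $R\succeq0$, the direction of \cite{PG} solves
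\begin{equation}\label{newton}
A\Delta x+R\Delta y=r,\qquad A^T\Delta y+\Delta z=0,\qquad Z\Delta x+X\Delta z=\sigma\mu e-Xz.
\end{equation}
Its normal equations are
\begin{equation}\label{normal}
K\Delta y=b-\sigma\mu AZ^{-1}e,\qquad K=A\Theta A^T+R.
\end{equation}
The next iterate is $x'=x+\alpha_x\Delta x$, $(y',z')=(y,z)+\alpha_z(\Delta y,\Delta z)$.

Fix $0<\beta\le1/2$. A run is \emph{$\beta$-admissible} if every iterate satisfies $Xz\ge\beta\mu e$, and every step satisfies
\[
\sigma\in[0,2],\qquad \alpha_x,\alpha_z\in[0,1],\qquad x'\ge\beta x,\qquad z'\ge\beta z.
\]
The last two inequalities are the fraction to the boundary rule, used in \cite{PG} with $\beta=0.005$. We put no condition on $r$ and do not require $\mu$ to decrease. The parameters may be chosen with full knowledge of the problem.

\subsection{The Regularization Matrices}

Fix $\gamma>0$ and let $\Gamma=\gamma D^2$. At each iteration, define
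\[
\tau=\gamma\mu,\qquad \N=\{j:\ \Theta_{jj}\|AA^T\|_\infty\le\tau\},\qquad G=A_\N\Theta_\N A_\N^T,
\]
and let $\B$ be the complement of $\N$. The three rules are
\begin{align}
R&=\delta_dI-\off(G),\qquad \delta_d=\max_{j\in\N}\Theta_{jj}\,\|A_\N A_\N^T\|_\infty,\tag{ND}\\
R&=\tau I,\tag{U}\\
R&=2\tau I-G.\tag{FC}
\end{align}
As in \cite{PG}, rule (ND) uses $R=\tau I$ when $\N=\emptyset$. Otherwise its normal matrix is $A_\B\Theta_\B A_\B^T+\diag(G)+\delta_dI$. The normal matrix of (FC) is $A_\B\Theta_\B A_\B^T+2\tau I$, which has the same off-diagonal entries. Matrices of the latter form appear in \cite{BGMPP,CGZ} as approximations. We use this one as an exact regularization, with the proximal centre moving at every step.

\begin{lemma}\label{lem:size}
We have $0\preceq G\preceq\tau I$, so that $\tau I\preceq R\preceq2\tau I$ under \textnormal{(FC)}. Under \textnormal{(ND)}, $0\preceq R\preceq2\sqrt m\,\tau I$.
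\end{lemma}

\begin{proof}
Assume $\N\neq\emptyset$, the other case being trivial. A symmetric $m\times m$ matrix satisfies $\|M\|\le\|M\|_\infty\le\sqrt m\|M\|$. Also, $G\preceq(\max_\N\Theta_{jj})A_\N A_\N^T$ and $A_\N A_\N^T\preceq AA^T$. Therefore $G\preceq\tau I$, $G\preceq\delta_dI$ and $\delta_d\le\sqrt m\,\tau$. Under (ND), $R=(\delta_dI-G)+\diag(G)$, and the claim follows.
\end{proof}

In \cite{PG}, the threshold is normalized by $\tau_0=1$. This is no restriction. Multiplying $(c,y,z)$ by $\omega>0$ and $\gamma$ by $\omega^{-2}$ divides $\Theta$, $\tau$ and $R$ by $\omega$. It maps admissible runs to admissible runs and preserves $\Gamma$. Taking $\omega=\gamma\mu_0$ gives each example below the normalization $\tau_0=1$.

\section{A Lower Bound for the Non-Diagonal Rule}\label{sec:lower}

\subsection{The Example}

Let $\eta=\beta^2/100$ and $L\ge10^5\beta^{-3}$, and take
\begin{equation}\label{ex}
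a=\binom12,\quad b=\binom5{-3},\quad A=\big[-\eta a,\ a,\ \eta b,\ -\eta b\big],\quad c=(0,1,\eta L,\eta L)^T.
\end{equation}
In the coordinates $s=a^Ty$ and $t=b^Ty$, the slacks are
\[
z=\big(\eta s,\ 1-s,\ \eta(L-t),\ \eta(L+t)\big)^T.
\]
So the dual problem maximizes $t$ over $0\le s\le1$, $|t|\le L$. The singular values of $[a,b]$ lie in $[2.2,6]$, whence $L/3\le D\le L$. We have $\|AA^T\|_\infty=6-6\eta^2$, and we set
\[
\gamma=16\eta^{-2}\|AA^T\|_\infty,\qquad\text{so that}\qquad 10^7<\gamma<10^6\beta^{-4}.
\]
For fixed $\beta$, the quantities $\sqrt\Gamma$ and $L$ are thus of the same order. Note that
\begin{equation}\label{grad}
AZ^{-1}e=\psi(t)\,b-g(s)\,a,\qquad g(s)=\frac1s-\frac1{1-s},\qquad \psi(t)=\frac1{L-t}-\frac1{L+t}.
\end{equation}
We start at $s_0=1/2$, $t_0=L/3$, which by \eqref{grad} is the central point for $\mu_0=4L/3$. Halving the error means reaching $t\ge2L/3$, and every $\frac14$-solution achieves this.

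\paragraph*{Motivation}
The feasible region is a long thin corridor. When column 1 belongs to $\N$, the matrix $K$ is nearly a multiple of $I$, and the objective drives the iterate towards the wall $s=0$. Under uniform regularization, the iterate would approach this wall and slide along it. Under (ND), column 1 leaves $\N$ before that happens. The diagonal added to $A_\B\Theta_\B A_\B^T$ then becomes nearly proportional to $\diag(7,10)$, which reverses the sideways drift. The iterate can neither slide along a wall nor move quickly parallel to one.

\subsection{Analysis of the Iterates}

Define the set
\[
\mathcal S=\{y:\ \beta^2/4\le s\le1-\beta/4,\ \ |t|\le2L/3\}.
\]

\begin{lemma}\label{lem:K}
Let $y\in\mathcal S$ and $Xz\ge\beta\mu e$. Under \textnormal{(ND)}, we have $K/\mu=\vartheta P+\xi aa^T$, where $\vartheta\ge\beta$, $0\le\xi\le64\beta^{-4}$, and $P$ is a positive diagonal matrix with
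\[
\tfrac12\le a^TP^{-1}a\le1,\qquad b^TP^{-1}b\le6,\qquad \tfrac1{10}\le|a^TP^{-1}b|\le\tfrac15.
\]
Moreover, $a^TP^{-1}b$ is negative if $s\ge1/2$, and positive if $s\le\beta/4$.
\end{lemma}

\begin{proof}
Put $d_j=\Theta_{jj}/\mu$, so that $j\in\N$ exactly when $d_j\le16/\eta^2$. Since $\beta\mu\le x_jz_j\le4\mu$, we have $\beta/z_j^2\le d_j\le4/z_j^2$. On $\mathcal S$ this gives $d_1\ge10^4\beta^{-3}$, $\eta^2d_1\le64\beta^{-4}$, and
\[
d_3,\,d_4\le\frac{36}{(\eta L)^2}\le\beta\le d_2\le\frac{64}{\beta^2}\le\frac{d_1}{300}.
\]
Hence $\{2,3,4\}\subseteq\N$. The bounds on $d_1$ in terms of $z_1=\eta s$ show that $1\in\N$ if $s\ge1/2$, and $1\in\B$ if $s\le\beta/4$.

If $1\in\N$, the representation holds with $\vartheta=d_1$, $\xi=0$ and
\[
P=(6-6\eta^2)I+\Big(\eta^2+\frac{d_2}{d_1}\Big)\diag(1,4)+\eta^2\frac{d_3+d_4}{d_1}\diag(25,9).
\]
If $1\in\B$, then $\|A_\N A_\N^T\|_\infty=6-12\eta^2$, and it holds with $\vartheta=d_2$, $\xi=\eta^2d_1$ and
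\[
P=(6-12\eta^2)I+\diag(1,4)+\eta^2\frac{d_3+d_4}{d_2}\diag(25,9).
\]
As $\eta\le1/400$, the diagonal entries of $P$ are within $0.05$ of $(6,6)$ in the first case, and of $(7,10)$ in the second. Thus $a^TP^{-1}b=5/P_{11}-6/P_{22}$ lies in $[-0.19,-0.15]$ and $[0.10,0.13]$, respectively. The remaining bounds follow from $a^TP^{-1}a=1/P_{11}+4/P_{22}$ and $b^TP^{-1}b=25/P_{11}+9/P_{22}$.
\end{proof}

\begin{theorem}\label{thm:main}
On problem \eqref{ex}, with the above $\gamma$ and starting point, every $\beta$-admissible run with rule \textnormal{(ND)} needs at least
\[
\frac{\beta^5L}{13200}\ \ge\ \frac{\beta^7\sqrt\Gamma}{2\cdot10^7}
\]
iterations to halve the dual objective error.
\end{theorem}

\begin{proof}
Consider a step from $y\in\mathcal S$. By \eqref{normal}, \eqref{grad} and Lemma \ref{lem:K},
\begin{equation}\label{dir}
\vartheta P\Delta y=\varrho\,b+(\sigma g(s)-\xi\Delta s)\,a,\qquad \varrho=\frac1\mu-\sigma\psi(t)\ge-\frac{3\sigma}L.
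\end{equation}
Multiplying by $a^TP^{-1}$, we get
\[
(\vartheta+\xi\,a^TP^{-1}a)\,\Delta s=\varrho\,a^TP^{-1}b+\sigma g(s)\,a^TP^{-1}a.
\]
If $s\le\beta/4$, then $g(s)\ge8/3$ and $a^TP^{-1}b>0$. The right-hand side is then at least $\sigma(4/3-3/(5L))\ge0$, so $s'\ge s$. If $s>\beta/4$, admissibility gives $s'\ge\beta s>\beta^2/4$. Likewise, if $s\ge3/4$, then $g(s)\le-8/3$ and $a^TP^{-1}b<0$, so $s'\le s$. If $s<3/4$, then $1-s'\ge\beta(1-s)>\beta/4$. In all cases, $\beta^2/4\le s'\le1-\beta/4$. The run therefore stays in $\mathcal S$ for as long as $|t|\le2L/3$.

Next, \eqref{dir} gives $y'-y=P^{-1}(\zeta_1b+\zeta_2a)$ for a scalar $\zeta_1$ and
\[
\zeta_2=\big(\alpha_z\sigma g(s)-\xi(s'-s)\big)/\vartheta.
\]
Since $|g(s)|\le4\beta^{-2}$ and $|s'-s|\le1$, we have $|\zeta_2|\le72\beta^{-5}$. The identity
\[
s'-s=\zeta_1\,a^TP^{-1}b+\zeta_2\,a^TP^{-1}a
\]
now yields $|\zeta_1|\le10(1+|\zeta_2|)\le730\beta^{-5}$. Consequently,
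\[
|t'-t|\le6|\zeta_1|+|\zeta_2|/5\le4400\beta^{-5}.
\]
Reaching $|t|\ge2L/3$ from $t_0=L/3$ thus takes at least $\beta^5L/13200$ steps. Finally, $\sqrt\Gamma\le10^3\beta^{-2}L$.
\end{proof}

For fixed rational $\beta$ and integer $L$, the input has $O(\ln L)$ bits, so the bound is exponential in the input length. The proof never uses the primal update. It remains valid if $x$ is replaced, at every iteration, by any positive vector with $Xz\ge\beta\mu e$.

\section{Upper Bounds}\label{sec:upper}

\subsection{The Algorithmic Framework}

The following method maintains a target $\nu$, initially equal to $\mu_0$.

\medskip
\noindent\textbf{Algorithm 1.} Repeat these steps.
\begin{enumerate}
\item Solve \eqref{newton} with $\sigma=\nu/\mu$. Put $u=Z^{-1}\Delta z$ and $\kappa=\Delta y^TR\Delta y/\nu$.
\item If $\|u\|\le1/4$, take a \emph{full} step, $\alpha=1$. Otherwise take a \emph{damped} step, $\alpha=1/(16\|u\|^2)$. In both cases, $\alpha_x=\alpha_z=\alpha$.
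\item Set $\nu'=\nu/(1+\theta)$, where $\theta=0$ after a damped step, and $0\le\theta\le1/(64\sqrt n)$ after a full step.
\end{enumerate}
Each theorem below specifies $\theta$ for the full steps. The first lemma adapts the usual short-step argument (see \cite{Wright}) to directions with $\Delta x^T\Delta z\ne0$.

\begin{lemma}\label{lem:centre}
For any matrices $R\succeq0$, Algorithm 1 maintains $\|Xz/\nu-e\|\le1/8$, and hence $7/8\le\mu/\nu\le9/8$. Its run is $\beta$-admissible for every $\beta\le1/2$, and
\begin{equation}\label{dxdz}
\Delta x^T\Delta z\le\nu\big(\tfrac18\|u\|-\tfrac78\|u\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=Xz/\nu$, and assume inductively that $\|w-e\|\le1/8$. The last equation of \eqref{newton} gives $\Delta x_j\Delta z_j/\nu=(1-w_j)u_j-w_ju_j^2$, which implies \eqref{dxdz}. For $\hat w=X'z'/\nu$ we have $\hat w-e=(1-\alpha)(w-e)+\alpha^2\Delta X\Delta z/\nu$. For both kinds of step, $\alpha\|u\|\le1/4$ and $\alpha\|u\|^2\le1/16$. Therefore
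\[
\|\hat w-e\|\le\frac{1-\alpha}8+\alpha^2\Big(\frac{\|u\|}8+\frac{9\|u\|^2}8\Big)\le\frac{1-\alpha}8+\frac{13\alpha}{128}\le\frac18.
\]
After a full step, $\|(1+\theta)\hat w-e\|\le\frac{65}{64}\cdot\frac{13}{128}+\frac1{64}<\frac18$. Further, $\frac34z\le z'\le\frac54z$, and so $x_j'/x_j=(\hat w_j/w_j)(z_j/z_j')\ge\frac79\cdot\frac45>\frac12$. This completes the induction. Finally, $Xz\ge\frac79\mu e$ and $\sigma\le\frac87$.
\end{proof}

For an initial segment of the run, let $k_d$ and $k_f$ count the damped and the full steps, and let $S$ be the sum of the values of $\theta$. At the end of the segment, $\nu\le\mu_0\exp(-S/2)$.

\begin{lemma}\label{lem:budget}
Suppose that $0\preceq R\preceq\bar\gamma\mu I$ at every iteration, and let $\bar\Gamma=\bar\gamma D^2$. Then, for every initial segment,
\begin{equation}\label{budget}
\frac{k_d}{77}+\sum_{\mathrm{full}}\kappa\ \le\ 2\sum_{\mathrm{full}}\theta\Big(n+1+\sqrt{2\bar\Gamma\kappa}\Big).
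\end{equation}
\end{lemma}

\begin{proof}
Let $f_\nu(y)=\err(y)/\nu-\sum_j\ln z_j$ and $F_\nu=f_\nu-\min f_\nu\ge0$. Initially $F_\nu(y)=0$. We establish three estimates.

First, \eqref{normal} gives $\nabla f_\nu(y)^T\Delta y=-\sum_jw_ju_j^2-\kappa$. Since $v-\ln(1+v)\le\frac23v^2$ for $|v|\le\frac14$,
\[
F_\nu(y')-F_\nu(y)\le-\alpha\big(\tfrac78\|u\|^2+\kappa\big)+\tfrac23\alpha^2\|u\|^2\le-\alpha\big(\tfrac5{24}\|u\|^2+\kappa\big).
\]
So a damped step decreases $F_\nu$ by at least $1/77$, and a full step by at least $\kappa$.

Second, consider a full step. Then $b=Ax'+R\Delta y$ and $x_j'z_j=\nu(1-v_j)$, where $v_j=w_ju_j$ and $\|v\|\le9/32$. For any strictly feasible $\tilde y$, with slacks $\tilde z$,
\[
f_\nu(y)-f_\nu(\tilde y)=\frac{\Delta y^TR(\tilde y-y)}\nu+\sum_j\Big[(1-v_j)\Big(1-\frac{\tilde z_j}{z_j}\Big)+\ln\frac{\tilde z_j}{z_j}\Big].
\]
Maximizing over $\tilde z_j>0$ bounds the $j$-th bracket by $-v_j-\ln(1-v_j)\le v_j^2$. The first term is at most $D\sqrt{\kappa\|R\|/\nu}$. Hence $F_\nu(y')\le F_\nu(y)\le1+\sqrt{2\bar\Gamma\kappa}$.

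Third, evaluate $f_\nu$ at the midpoint of $y^*$ and the minimizer of $f_{2\nu}$. This shows that $\min f_\nu\le\min f_{2\nu}+n\ln2$. As $f_\nu=f_{2\nu}+\err/(2\nu)$, it follows that $\err/\nu\le2(F_\nu+n)$. Since $f_{\nu'}=f_\nu+\theta\err/\nu\ge f_\nu$, we obtain
\[
F_{\nu'}(y')\le F_\nu(y')+2\theta\,(F_\nu(y')+n).
\]
Summing these changes of $F$ over the segment proves \eqref{budget}.
\end{proof}

\subsection{Arbitrary Bounded Regularization}

\begin{theorem}\label{thm:half}
Suppose that $0\preceq R\preceq\bar\gamma\mu I$ at every iteration. After a full step, take $\theta=1/(64\sqrt n)$ if $\kappa\le1$, and $\theta=0$ otherwise. Then Algorithm 1 reaches an $\varepsilon$-solution within
\[
O\Big(\big(n+\sqrt{\bar\Gamma}\big)\ln\frac{n+\bar\Gamma}\varepsilon\Big)
\]
iterations. For rule \textnormal{(ND)}, this is $O((n+m^{1/4}\sqrt\Gamma)\ln((n+\Gamma)/\varepsilon))$.
\end{theorem}

\begin{proof}
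An initial segment has $64\sqrt n\,S$ steps with $\theta>0$. Every other step contributes at least $1/77$ to the left-hand side of \eqref{budget}, so there are at most $154S(n+1+\sqrt{2\bar\Gamma})$ of them. In particular, $S\to\infty$. After a step with $\theta>0$, we have $r'=R\Delta y$ and $\|r'\|^2\le\|R\|\nu\kappa\le2\bar\gamma\nu^2$. Thus
\[
x'^Tz'+D\|r'\|\le\nu\big(\tfrac98n+\sqrt{2\bar\Gamma}\big).
\]
This is at most $\varepsilon\mu_0$ once $S$ exceeds a constant multiple of $\ln((n+\bar\Gamma)/\varepsilon)$. For (ND), Lemma \ref{lem:size} allows $\bar\gamma=2\sqrt m\,\gamma$.
\end{proof}

For $m=2$ and $n=4$, this matches Theorem \ref{thm:main} up to a logarithm. In terms of the exponent of $\Gamma$, rule (ND) is therefore as slow as the worst sequence of positive semi-definite regularizations of size $O(\gamma\mu)$.

\subsection{Full Cancellation}

The residual norm of the proximal point method does not increase if the metric is a multiple of the identity (see \cite{Guler}). A quantitative form of this property survives in Algorithm 1 under (FC), however often the set $\N$ changes.

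\begin{lemma}\label{lem:energy}
Use rule \textnormal{(U)} with $\bar\gamma=\gamma$, or rule \textnormal{(FC)} with $\bar\gamma=2\gamma$. Suppose that $\theta\kappa\le1/64$ at every step. Then every initial segment satisfies $k_d\le13k_f$, and at its end $\|r\|^2\le\bar\gamma\nu^2k_f/8$.
\end{lemma}

\begin{proof}
For both rules, $R=\delta I-\bar G$, with $\delta=\bar\gamma\mu$ and $\bar G\in\{0,G\}$. Here $0\preceq\bar G\preceq\frac\delta2I$ and $\bar G\preceq A\Theta A^T$, so that
\[
\|\bar G\Delta y\|^2\le\tfrac\delta2\,\Delta y^TA\Theta A^T\Delta y\le\tfrac9{16}\delta\nu\|u\|^2.
\]
Using $r=A\Delta x+R\Delta y$ and \eqref{dxdz}, we get
\begin{align*}
\|r\|^2-\|R\Delta y\|^2&=\|A\Delta x-\bar G\Delta y\|^2-\|\bar G\Delta y\|^2-2\delta\,\Delta x^T\Delta z\\
&\ge\delta\nu\big(\tfrac{19}{16}\|u\|^2-\tfrac14\|u\|\big).
\end{align*}
Since $r'=(1-\alpha)r+\alpha R\Delta y$, convexity gives
\begin{equation}\label{res}
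\|r'\|^2\le\|r\|^2-\alpha\delta\nu\big(\tfrac{19}{16}\|u\|^2-\tfrac14\|u\|\big).
\end{equation}

Let $E=\|r\|^2/(\bar\gamma\nu^2)$, which is initially zero. In a damped step, the bracket in \eqref{res} is at least $\frac3{16}\|u\|^2$. Hence $E$ decreases by at least $\frac3{256}\cdot\frac78>\frac1{98}$.

In a full step, \eqref{res} shows that $E$ increases by at most $\frac1{16}\cdot\frac98$ before $\nu$ is updated. At that moment $E\le\frac98\kappa$, because $\|R\Delta y\|^2\le\delta\nu\kappa$. The update multiplies $E$ by $(1+\theta)^2\le1+3\theta$, which adds at most $\frac{27}8\theta\kappa\le\frac{27}{512}$. The total increase is less than $\frac18$. Therefore $0\le E\le k_f/8-k_d/98$.
\end{proof}

\begin{theorem}\label{thm:third}
Use rule \textnormal{(U)} or \textnormal{(FC)}, and take $\theta=1/(64(\sqrt n+\kappa))$ after each full step. Then Algorithm 1 reaches an $\varepsilon$-solution within
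\[
O\Big(\big(\sqrt n+\Gamma^{1/3}\big)\ln\frac{n+\Gamma}\varepsilon\Big)
\]
iterations.
\end{theorem}

\begin{proof}
Fix a non-empty initial segment; it contains a full step by Lemma \ref{lem:energy}. Let $\langle\cdot\rangle$ denote the average over its full steps with weights $\theta/S$. Since $64\theta(\sqrt n+\kappa)=1$,
\[
k_f=64S\big(\sqrt n+\langle\kappa\rangle\big),\qquad \sum_{\mathrm{full}}\kappa\ge64S\langle\kappa^2\rangle.
\]
Put $Q=\langle\kappa^2\rangle^{1/2}$. By Jensen's inequality, $\langle\kappa\rangle\le Q$ and $\langle\sqrt\kappa\rangle\le\sqrt Q$. Now \eqref{budget} gives
\[
32Q^2\le n+1+\sqrt{2\bar\Gamma Q}.
\]
Either $16Q^2\le n+1$ or $16Q^2\le\sqrt{2\bar\Gamma Q}$, so $Q\le\sqrt n+\bar\Gamma^{1/3}$. By Lemma \ref{lem:energy}, the segment has at most $14k_f=O((\sqrt n+\Gamma^{1/3})S)$ steps. In particular, $S\to\infty$. At the end of a segment with $S\ge1$, the same lemma gives
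\[
x^Tz+D\|r\|\le\nu\Big(\tfrac98n+\sqrt{\bar\Gamma k_f}\Big)=O\big((n+\Gamma)\sqrt S\exp(-S/2)\big)\,\mu_0.
\]
Hence $S=O(\ln((n+\Gamma)/\varepsilon))$ suffices.
\end{proof}

The steps of the method do not require $D$ to be known. Under (FC), the threshold can be raised to $\gamma=n^{3/2}/D^2$ while the bound remains $O(\sqrt n\ln(n/\varepsilon))$.

\subsection{The Example Revisited}

On problem \eqref{ex}, the gap between the rules is much wider than the general bounds indicate.

\begin{theorem}\label{thm:log}
Fix $\beta$, and let $L$ be sufficiently large. On problem \eqref{ex}, with $\gamma$ and the starting point as in Theorem \ref{thm:main}, each of the rules \textnormal{(U)} and \textnormal{(FC)} has a $\beta$-admissible run that halves the error in $O(\ln L)$ iterations. The implied constant depends only on $\beta$.
\end{theorem}

\begin{proof}
We run Algorithm 1 with the constant $\theta=\rho^2$, where $\rho=1/(C_0\gamma)$ and $C_0\ge1$ is an absolute constant fixed below. Assume $L\ge\rho^{-2}$. Put
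\[
\lambda=\frac1\nu,\qquad h=\frac1{s^2}+\frac1{(1-s)^2}\ge8,\qquad \phi=\frac{5g(s)-\lambda}{\sqrt h}.
\]
We claim that, while $|t|<2L/3$ and $\lambda\le L$, every step is full and preserves $|\phi|\le\rho$. Initially, $|\phi|\le1/L\le\rho$.

For both rules, Lemma \ref{lem:centre} gives $K/\nu=\hat\gamma I+\xi aa^T+\chi bb^T$, where
\[
\tfrac78\gamma\le\hat\gamma\le\tfrac94\gamma,\qquad 0\le\xi\le\tfrac98h,\qquad 0\le\chi\le21/L^2.
\]
Columns 1 and 2 contribute $\bar\xi aa^T$ to $A\Theta A^T/\nu$, with $\bar\xi\ge\frac78h$. The cancelled part $(\bar\xi-\xi)aa^T$ has norm $5(\bar\xi-\xi)$, and this is at most $\hat\gamma$ because $R\succeq0$. Hence $J=\hat\gamma+5\xi$ satisfies $4h\le J\le\gamma h$.

We have $a^Ta=5$, $a^Tb=-1$ and $b^Tb=34$. Multiplying \eqref{normal} by $a^T/\nu$ and by $(5b+a)^T/\nu$ gives
\begin{align}
J\Delta s&=\sqrt h\,\phi+\psi(t)+\chi\Delta t,\label{ds}\\
(5\hat\gamma+169\chi)\,\Delta t&=169(\lambda-\psi(t))-\Delta s.\label{dt}
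\end{align}
As $|\psi(t)|\le3/L$, equation \eqref{ds} gives $|\Delta s|\le\frac12+|\Delta t|/L^2$. Then \eqref{dt}, with $\lambda\le L$ and $\gamma>10^7$, gives $|\Delta t|\le L/100$, and so $|\Delta s|\le1$. Put $v=\sqrt h\,\Delta s$. Returning to \eqref{ds}, we find that
\[
|v-(h/J)\phi|\le1/L,\qquad |v|\le\rho/4+1/L\le\rho.
\]
Thus $\|u\|^2\le v^2+2(3/100)^2<1/16$, and the step is full.

With absolute implied constants, $g(s')=g(s)-h\Delta s+O(\sqrt h\,v^2)$ and $\sqrt{h'}=\sqrt h\,(1+O(|v|))$. Also $\lambda/\sqrt h\le6$, because $|g(s)|\le\sqrt h$. It follows that
\[
\phi'=\big(\phi-5v+O(v^2+\theta)\big)\big(1+O(|v|)\big)=(1-5h/J)\,\phi+O(\rho^2).
\]
Let $C_0$ bound the last implied constant. Since $5/\gamma\le5h/J\le5/4$, we get $|\phi'|\le(1-5/\gamma)\rho+\rho/\gamma\le\rho$. This proves the claim.

In each such step, \eqref{dt} gives $\Delta t\ge14\lambda/\gamma-1$. Let $k^*$ be the first index with $\lambda_0(1+\theta)^{k^*}>L$. Then $k^*=O(\ln L)$, so $k^*\le L/3$ for large $L$. If $|t_k|<2L/3$ for all $k<k^*$, summation gives $t_{k^*}\ge14(L-1)/(\gamma\theta)>L$, contradicting feasibility. So there is a first $k<k^*$ with $|t_k|\ge2L/3$. As $t_k\ge L/3-k\ge0$, we have $t_k\ge2L/3$.
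\end{proof}

\section{A Lower Bound for All Three Rules}\label{sec:cube}

We now show that the exponent in Theorem \ref{thm:third} cannot be lowered. We use a Klee--Minty cube \cite{KM} whose shadow approximates a parabola, through the sawtooth expansion used in \cite{Yar}. Cubes with large shadows were applied to regularization paths in \cite{GJM}.

Let $q\ge3$, $\gamma=8^q$ and $\eta=\beta/(q\gamma)$. Let $\mathcal C$ be the set of points $p=(p_0,\dots,p_q)$ with
\[
z_i^-=2p_{i-1}-p_i\ge0,\qquad z_i^+=2-2p_{i-1}-p_i\ge0\quad(1\le i\le q),\qquad p_q\ge0.
\]
Then $\mathcal C\subseteq[0,1]^{q+1}$. Put $H(p)=2p_0+\sum_{i=1}^q4^{-i}p_i$. In the variables $y=(t,p_0,\eta p_1,\dots,\eta p_q)$, consider the dual problem
\begin{equation}\label{cube}
\max\ t\quad\text{s.t.}\quad p\in\mathcal C,\quad z_{\rm top}=H(p)-t\ge0,\quad z_{\rm bot}=t+6\ge0,\quad z_\circ=1\ge0.
\end{equation}
The last constraint corresponds to a zero column of $A$. We have $m=q+2$ and $n=2q+4$, and the point $t=0$, $p=e/2$ is strictly feasible.

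Summing the identities $z_i^-z_i^+=4p_{i-1}(1-p_{i-1})-p_i-p_i(1-p_i)$ with weights $4^{-i}$ gives, on $\mathcal C$,
\begin{equation}\label{depth}
\Phi(p):=3p_0-p_0^2-H(p)=\sum_{i=1}^q4^{-i}z_i^-z_i^++4^{-q}p_q(1-p_q)\ge0.
\end{equation}
Every $p_0\in[0,1]$ extends to a point of $\mathcal C$ with $\Phi\le4^{-q}$, by taking $p_i=2\min\{p_{i-1},1-p_{i-1}\}$. The optimal value is $2$, attained at $p=(1,0,\dots,0)$. Also $8\le D\le9$, so that $n=O(\ln\Gamma)$.

\paragraph*{Motivation}
The variable $p_0$ is absent from the objective, so only the constraints can move it. At depth $\Phi$ below the parabola, they move it by about $1/(\gamma\Phi)$ per step. The curvature limits the step to about $\sqrt\Phi$. The smaller of these two quantities is at most $\gamma^{-1/3}$.

\begin{theorem}\label{thm:cube}
Start problem \eqref{cube} at the central point with $\mu_0=4$, and use any of the rules \textnormal{(ND)}, \textnormal{(U)}, \textnormal{(FC)}. Every $\beta$-admissible run with $\alpha_x=\alpha_z$ needs at least $\frac1{48}(\beta^2\gamma/n)^{1/3}$ iterations to reach a $\frac1{16}$-solution. For fixed $\beta$, this is $\Omega((\Gamma/\ln\Gamma)^{1/3})$.
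\end{theorem}

\begin{proof}
All slacks are at most $8$, so $\Theta_{jj}\ge\beta\mu/64$. Since $\|AA^T\|_\infty\ge\eta^{-2}$, the set $\N$ is always empty. Thus $R=\delta I$ with $\gamma\mu\le\delta\le2\gamma\mu$. It suffices to consider the first $\gamma$ steps, as the claimed bound is smaller than $\gamma$.

\emph{The distance to be covered.} At the starting point, stationarity in $t$ reads $1/z_{\rm top}=1/4+1/z_{\rm bot}$. Together with $z_{\rm top}+z_{\rm bot}\ge6$, this forces $z_{\rm top}\ge2$. Stationarity in $p_0$ gives $4p_0-2=z_1^-z_1^+/z_{\rm top}\le1/2$, so initially $p_0\le5/8$. If $p_0\le3/4$, then \eqref{depth} gives $\err(y)\ge5/16>\mu_0/16$. The run must therefore reach $p_0>3/4$.

\emph{Bounds on the multipliers.} Let $\pi=(\pi_0,\dots,\pi_q)$ be the coefficients of $p_0,\dots,p_q$ in the linear form $(Ax)^Ty$. Initially $\pi=0$. From $Ax'=(1-\alpha)Ax+\alpha b-\delta(y'-y)$ we get
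\begin{equation}\label{pi}
\pi_0'=(1-\alpha)\pi_0-\delta(p_0'-p_0),\qquad \pi_i'=(1-\alpha)\pi_i-\delta\eta^2(p_i'-p_i)\quad(i\ge1).
\end{equation}
Let $\Pi=\sum_{i\ge1}|\pi_i|$. The multiplier of the zero column satisfies $x_\circ'=(1-\alpha)x_\circ+\alpha\sigma\mu$ and $x_\circ'\ge\beta x_\circ\ge\beta^2\mu$. Hence
\[
\frac{\Pi'}{x_\circ'}\le\frac\Pi{x_\circ}+\frac{2\gamma\eta^2q}{\beta^2}=\frac\Pi{x_\circ}+\frac2{q\gamma}.
\]
It follows that $\Pi\le x_\circ\le n\mu$ throughout the first $\gamma$ steps.

For $\tilde p\in\mathcal C$, with the sum taken over the constraints defining $\mathcal C$,
\[
\pi^T(\tilde p-p)+x_{\rm top}\big(H(\tilde p)-H(p)\big)=\sum_jx_j\big(z_j(p)-z_j(\tilde p)\big)\le n\mu.
\]
Consequently, $\pi_0(\tilde p_0-p_0)+x_{\rm top}(H(\tilde p)-H(p))\le2n\mu$. We apply this to three points: the extension of $p_0$ with $\Phi\le4^{-q}$, the origin, and $(1,0,\dots,0)$. Using $H(p)\le\min\{3p_0,2\}$, we obtain
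\begin{gather}
x_{\rm top}\big(\Phi(p)-4^{-q}\big)\le2n\mu,\label{m1}\\
-\pi_0\le4n\mu+3x_{\rm top}\ \text{ if }p_0\ge\tfrac12,\qquad \pi_0\le8n\mu\ \text{ if }p_0\le\tfrac34.\label{m2}
\end{gather}

\emph{The length of a step.} Put $C=3/\beta$. Since the step-lengths are equal, \eqref{newton} gives
\[
\frac{x_j'}{x_j}+\frac{z_j'}{z_j}=2+\alpha\Big(\frac{\sigma\mu}{x_jz_j}-1\Big)\le C.
\]
So $x'\le Cx$, $z'\le Cz$ and $\mu'\le C^2\mu$. Consider a step with $p_0\le3/4$, $p_0'\ge1/2$ and $d=p_0'-p_0>0$. As $z'\le Cz$, the point $p-(p'-p)/C$ lies in $\mathcal C$. The quadratic $\omega\mapsto\Phi(p+\omega(p'-p))$ has leading coefficient $-d^2$, and is non-negative at $\omega=1$ and at $\omega=-1/C$. Therefore $\Phi(p)\ge d^2/C$.

By \eqref{pi} and \eqref{m2},
\[
\gamma\mu d\le(1-\alpha)\pi_0-\pi_0'\le12nC^2\mu+3Cx_{\rm top}.
\]
If $d^2\ge2C4^{-q}$, then \eqref{m1} gives $x_{\rm top}\le4nC\mu/d^2$. As $d\le1$, we get $\gamma d^3\le24nC^2$, that is,
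\[
d\le\bar d:=6\big(n/(\beta^2\gamma)\big)^{1/3}.
\]
Otherwise $d<\sqrt{2C}\,\gamma^{-1/3}\le\bar d$. So $\max\{p_0,5/8\}$ grows by at most $\bar d$ per step until it exceeds $3/4$, which takes at least $1/(8\bar d)$ steps.
\end{proof}

The quantity $\Gamma^{1/3}=(D\sqrt\gamma)^{2/3}$ also appears in \cite{Ball}, as the complexity of accelerated methods with an oracle that minimizes over balls of radius $\gamma^{-1/2}$. The model here is different. Algorithm 1 uses no extrapolation, and problem \eqref{cube} has dimension only $O(\ln\Gamma)$.

\section{Conclusions}\label{sec:concl}

In this paper, we have shown that a regularization which perturbs every Newton system in a controlled way can still slow a path-following method down exponentially. For admissible runs from a central point, on problems with a bounded dual region, the worst-case exponent of $\gamma D^2$ under the rule of \cite{PG} is $1/2$, and it is attained with four variables. Cancelling the whole block $A_\N\Theta_\N A_\N^T$ against a shift of $2\gamma\mu$ keeps the sparsity and lowers the exponent to $1/3$. For equal step-lengths, this is optimal for the three rules considered.

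The implementation in \cite{PG} does not enforce a neighbourhood, starts from an infeasible point, and stops decreasing the threshold at a small floor. Our theorems do not cover these features, nor the primal-dual regularization used there for quadratic programming. We have not compared (FC) and (ND) numerically.

\end{document}
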